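# LATENT ILL-CONDITIONING RETURNS: A CUBIC LOWER BOUND FOR SCALED GRADIENT DESCENT IN GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near the truth, scaled gradient descent (ScaledGD) fits a latent-variable Gaussian graphical model at a rate independent of the latent condition number $\kappa_L$. We show that the complete procedure, including its spectral initializer, can still take time cubic in $\kappa_L$. For all large even $p$ and all $\kappa_L\ge Cp$, we construct a model with $p$ variables, three edges, two incoherent factors and a nearly isotropic precision matrix. Given the exact covariance and rank, the initializer finds the exact graph. ScaledGD with any sufficiently small common step $\eta$ then needs $\Theta(\kappa_L^3/(\eta p^2))$ iterations to reach an error that still exceeds the weak eigenvalue. The threshold $\kappa_L\asymp p$ is sharp: for nearly isotropic, incoherent models of bounded rank and degree, with strong enough edges and small enough noise, we prove eigenvalue-free convergence up to $\kappa_L\le cp$. The previous guarantee stopped at $\sqrt p$. Finally, in every bounded-degree model with an isolated vertex, small leverage scores, and one factor much weaker than the other factors and the edges, a cubic lower bound holds at small noise on an open set of starting points. That bound applies to every factor update compatible with the algorithm's decrease test, whatever its preconditioner.

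## 1 INTRODUCTION

A Gaussian graphical model records conditional independence in the zeros of a precision matrix. When a few variables are hidden, the precision of the observed variables becomes

$$\Theta^\star=S^\star-L^\star, \tag{1}$$

where $S^\star$ is sparse and $L^\star\succeq0$ has small rank $r$. Chandrasekaran et al. (2012) estimate both components by convex optimization. Xu et al. (2017) write $L=BB^\top$ and use gradient descent, whose speed depends on the ratio $\kappa_L=\lambda_1(L^\star)/\sigma_\star$, where $\sigma_\star=\lambda_r(L^\star)$.

Preconditioning by $(B^\top B)^{-1}$ is the standard remedy. Tong et al. (2021) prove condition-number-free rates for ScaledGD in several low-rank problems. Later work treats overparameterization (Zhang et al., 2021; Xu et al., 2023) and optimal sample complexity (Li and Huang, 2026). Anonymous (2026) brings the method to (1) by combining it with hard thresholding, a shared line search and a spectral initializer. The resulting contraction factor does not involve the latent eigenvalues.

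That guarantee has two restrictions. Its neighborhood has radius $O(\sigma_\star)$. Its initialization theorem requires $\sqrt p\,\|L^\star\|_{\max}\le\sigma_\star/2$, which forces $\kappa_L\le\sqrt p/2$ because $\|L^\star\|_{\max}\ge\lambda_1(L^\star)/p$. We ask how far these restrictions can be relaxed, and what the algorithm costs beyond them.

A small calculation suggests the obstruction. Suppose the column of $B$ that should represent a weak factor $\sigma_\star uu^\top$ points almost along the first coordinate. Its contribution to $L$ is

$$\begin{pmatrix}s&h^\top\\ h&hh^\top/s\end{pmatrix},\qquad s\gg\sigma_\star . \tag{2}$$

The diagonal of $S$ absorbs $s$, and $h$ fits one row of the weak factor, so $\|h\|\lesssim\sigma_\star$. The loss now depends on $s$ only through the product of $hh^\top/s$ with a residual of size $\sigma_\star$. Its slope in $s$ is therefore $O(\sigma_\star^3/s^2)$, and halving $s$ should take at least order $(s/\sigma_\star)^3$ steps. Our contributions are:

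1. We prove this lower bound for a class of models with an isolated vertex and one weak factor (Theorem 1). On an open set of starts, it holds for arbitrary factor updates that pass the decrease test. For ScaledGD it holds on a ball whose radius is proportional to its distance from the truth.
2. We show that the spectral initializer itself can lead ScaledGD into such a valley once $\kappa_L\ge Cp$. For an explicit rank-two family with exact data and small equal steps, we determine the delay up to constants (Theorem 2).
3. For nearly isotropic precision matrices with bounded rank and degree, we remove the factor $\sqrt p$ from the initialization condition (Theorem 3). The threshold in Theorem 2 is therefore sharp in order.

The closest earlier observation is due to Zhou and Chen (2025). They point out that deleting the diagonal can hide weak directions in heteroskedastic PCA, and they repair this by deflation. Our example uses the analogous bias from deleting the graph support, and our analysis concerns the trajectory that follows. Factors that collapse onto one variable are known in factor analysis as Heywood cases (Heywood, 1931). Our nearly conserved quantities are related to the balancing laws of Du et al. (2018), and slow drift along a manifold of minimizers is studied by Li et al. (2022). Xiong et al. (2024) prove lower bounds for unpreconditioned descent with an overspecified rank. We know of no earlier lower bound polynomial in the condition number for ScaledGD at the correct rank.

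**Organization and notation.** Section 2 recalls the algorithm, Section 3 treats general starting points, and Section 4 treats the spectral initializer. All proofs are in the appendix. The off-diagonal support of $S^\star$ is $\Omega$. It has $s_\star$ entries, and $\beta_{\min}$ is the smallest magnitude of $S^\star$ on it ($\infty$ if $\Omega$ is empty). The space $\mathcal M_\Omega$ consists of the symmetric matrices supported on $\Omega$ and the diagonal, and $\mathcal P_\Omega$ keeps those entries. The projectors onto the ranges of $L=BB^\top$ and $L^\star$ are $\Pi$ and $\Pi^\star$. A dagger denotes the pseudoinverse, and a superscript $+$ denotes the next iterate.

## 2 THE ESTIMATOR AND ALGORITHM

Everything in this section is from Anonymous (2026).

### 2.1 Likelihood

For a covariance estimate $\widehat\Sigma$ and $\Theta=S-BB^\top$, the loss and its gradient in $\Theta$ are

$$f(\Theta)=-\log\det\Theta+\langle\widehat\Sigma,\Theta\rangle,\qquad G=\widehat\Sigma-\Theta^{-1}.$$

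A pair $(S,B)$ is *feasible* if $S$ is symmetric with at most $s_\star$ nonzero off-diagonal entries, $B\in\mathbb R^{p\times r}$, and $\Theta\succ0$. Thus the rank and the sparsity budget are always correct.

### 2.2 Spectral initialization

**Algorithm 1.** Given a symmetric pilot $P$ and a threshold $q$, obtain $S_0$ from $P$ by zeroing the off-diagonal entries of magnitude at most $q$. The columns of $B_0$ are the $r$ leading eigenvectors of $S_0-P$, scaled by the square roots of their eigenvalues. The pair is admissible if these eigenvalues are positive and $\Theta_0\succeq2\underline\theta I$, where $\underline\theta$ is a given margin.

### 2.3 Scaled updates

**Algorithm 2 (ScaledGD).** Let $\mathcal H$ keep the diagonal and the $s_\star/2$ off-diagonal pairs of largest magnitude. Starting from $\gamma=1$ and decreasing $\gamma$ geometrically, try

$$S^+=\mathcal H(S-\gamma\eta_SG),\qquad B^+=B+2\gamma\eta_BGB(B^\top B)^{-1}.$$

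Accept the first trial with $\operatorname{rank}B^+=r$, $\Theta^+\succeq\underline\theta I$, and

$$f(\Theta^+)\le f(\Theta)-\frac1{4\gamma}\left(\frac{\|S^+-S\|_F^2}{\eta_S}+\frac{\|(B^+-B)(B^\top B)^{1/2}\|_F^2}{\eta_B}\right). \tag{3}$$

"Step $\eta$" means $\eta_S=\eta_B=\eta$.

## 3 SLOW CONVERGENCE OUTSIDE THE LOCAL NEIGHBORHOOD

### 3.1 Assumptions and error measures

**Assumption 1.** We have $mI\preceq\Theta^\star\preceq MI$, and $\Omega$ has maximum degree at most $k$.

We take $\underline\theta=m/4$. The local theorem of Anonymous (2026) covers steps $\eta\le m^2/288$. As in that work, with $E=\widehat\Sigma-(\Theta^\star)^{-1}$, define

$$d_t^2=\|S_t-S^\star\|_F^2+\|L_t-L^\star\|_F^2,\qquad \zeta=\sqrt{s_\star+p}\,\|E\|_{\max}+2\sqrt r\,\|E\|_{\rm op}.$$

Let $\alpha=\max_j\|\Pi^\star e_j\|^2$ be the largest leverage score. Each column of $A\in\mathcal M_\Omega$ has at most $k+1$ nonzero entries, so Cauchy–Schwarz gives, for such $A$ and all $X$,

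$$\|\Pi^\star A\|_F^2\le(k+1)\alpha\|A\|_F^2,\qquad \|\mathcal P_\Omega(\Pi^\star X)\|_F^2\le(k+1)\alpha\|X\|_F^2. \tag{4}$$

In particular, the transversality constant $\gamma_\star$ of Anonymous (2026) can be taken to be $1-\sqrt{2(k+1)\alpha}$ whenever this is positive.

**Assumption 2.** We have $\alpha\le1/(4(k+1))$, and some vertex $i$ is isolated in $\Omega$.

In factor analysis, where $S^\star$ is diagonal, every vertex is isolated. Let $u$ be a unit eigenvector of $L^\star$ for $\sigma_\star$, and define the curve

$$S^{(s)}=S^\star+se_ie_i^\top,\qquad L^{(s)}=L^\star-\sigma_\star uu^\top+se_ie_i^\top. \tag{5}$$

### 3.2 Lower bound

**Theorem 1 (Cubic delay).** *Under Assumptions 1–2 there are $c,C>0$, depending only on $(m,M,k)$, with the following property. Suppose $\zeta\le\sigma_\star$ and*

$$C\sigma_\star\le\varepsilon\le\min\{c,\ \lambda_{r-1}(L^\star),\ \beta_{\min}\},$$

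*where $\lambda_0=\infty$. Then*

$$\|S_t-S^\star\|_{\max}\ge\frac\varepsilon2\qquad\text{for all }t\le\frac c\eta\Big(\frac{\varepsilon}{\sigma_\star}\Big)^3 \tag{6}$$

*in each of the following cases.*

*(a) There is a nonempty open set $\mathcal U\subset\mathcal M_\Omega\times\mathbb R^{p\times r}$, on which $d_0\le2\varepsilon$, such that (6) holds for every $0<\eta\le1$ and every feasible sequence that starts in $\mathcal U$ and satisfies*

$$f(\Theta_{t+1})\le f(\Theta_t)-\|S_{t+1}-S_t\|_F^2/(4\eta). \tag{7}$$

*(b) For Algorithm 2 with step $\eta\le m^2/288$, (6) holds whenever $S_0\in\mathcal M_\Omega$ and $\|S_0-S^{(\varepsilon)}\|_F+\|L_0-L^{(\varepsilon)}\|_F\le c\varepsilon$.*

Test (3) implies (7) with $\eta=\eta_S$, and (7) does not restrict the size or direction of the factor step. Part (a) therefore covers any $\eta_B$, damped or undamped preconditioners, and even exact minimization over $B$, provided the test is passed.

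Now keep the edges and the other eigenvalues fixed and let $\sigma_\star\to0$. The theorem gives $\Omega(\kappa_L^3)$ iterations from within any fixed distance of the truth. For these models, an eigenvalue-free rate for ScaledGD cannot extend to a ball of radius much larger than $\sigma_\star$.

## 4 INITIALIZATION AND A SHARP RANGE OF CONDITION NUMBERS

**A rank-two family.** Fix a large absolute constant $K$ and let $p$ be even. Let $\Omega$ be the path $1-2-3-4$, with all other vertices isolated. Give $S^\star$ unit diagonal and edge weights $\delta$. Define

$$x=\frac{e_2-e_3}{\sqrt2},\qquad w=\frac{(0,0,0,0,1,\dots,1,-1,\dots,-1)^\top}{\sqrt{p-4}},$$

where $w$ has equally many entries of each sign. With $\rho=p^{-1/2}$ and $a=\delta/(p-2+2K^2)$, set

$$v=\sqrt a\,(K,1,1,K,1,\dots,1)^\top,\quad u=\rho x+\sqrt{1-\rho^2}\,w,\quad L^\star=vv^\top+\frac\delta\kappa uu^\top. \tag{8}$$

Here $v\perp u$ and $\|v\|^2=\delta$, so $\lambda_1(L^\star)=\delta$ and $\kappa_L=\kappa$ for $\kappa\ge1$. Moreover $\|\Theta^\star-I\|_{\rm op}\le3\delta$, $\alpha=O(1/p)$ and $\gamma_\star=1-O(p^{-1/2})$. We take $m=1/2$.

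**Theorem 2 (Cubic law from the spectral initializer).** *There are positive absolute constants $K,\delta_0,p_0,\eta_0,c,C$ such that the following holds for model (8) whenever $0<\delta\le\delta_0$, $p\ge p_0$ and $\kappa_L\ge Cp$. Use the exact inputs $P=\Theta^\star$ and $\widehat\Sigma=(\Theta^\star)^{-1}$, any threshold $q\in[\|L^\star\|_{\max},\delta/2]$, and any step $0<\eta\le\eta_0$. Algorithm 1 returns an admissible pair with the correct signed support. For Algorithm 2 started there, the time*

$$T=\min\{t:\|L_t-L^\star\|_F\le\lambda_1(L^\star)/(2p)\}$$

*satisfies*

$$c\,\frac{\kappa_L^3}{\eta p^2}\le T\le C\,\frac{\kappa_L^3}{\eta p^2}. \tag{9}$$

*Up to time $T$, every first trial is accepted, the support is correct, and $\lambda_2(L_t)\ge\lambda_1(L^\star)/(8p)$.*

The target accuracy equals $\kappa_L\sigma_\star/(2p)$, so the delay occurs while the error is still larger than the entire weak factor. The last assertion shows that the delay is caused by neither backtracking nor a collapsing Gram matrix. After a short transient, the second column of $B_t$ sits on the edge $\{2,3\}$, where $S_t$ cancels it.

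The bound $\eta_0$ is not explicit. If one adjoins an independent variable of small constant precision $m$, the other coordinates follow the same trajectory, and $(0,\eta_0]$ contains the whole range $\eta\le m^2/288$. Also, for $q=\delta/2$ the first $T$ pairs $(S_t,L_t)$ depend continuously on the inputs. The lower bound thus persists for the sample covariance and its inverse, with probability tending to one as the sample size grows and everything else stays fixed.

**The matching guarantee.** The factor $\sqrt p$ in the earlier condition comes from measuring the initial sparse error in Frobenius norm. Near isotropy, the operator norm suffices.

**Theorem 3 (Initialization without the factor $\sqrt p$).** *For all $r,k$ there are $c,C>0$ with the following property. Suppose $\Omega$ has maximum degree at most $k$, $\|\Theta^\star-I\|_{\rm op}\le c$, $q\ge\|L^\star\|_{\max}+\|P-\Theta^\star\|_{\max}$, and*

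$$\Delta:=q+\|P-\Theta^\star\|_{\rm op}+\|E\|_{\rm op}\le c\min\{1,\sigma_\star,\beta_{\min}\}.$$

*Run Algorithms 1–2 with $m=1/2$ and step $\eta\le m^2/288$. Then the signed support is always correct, every first trial is accepted, and*

$$d_t\le C(1-\eta/2)^td_0+C\zeta\qquad\text{for all }t\ge0.$$

If $\alpha\le\mu r/p$, then $\|L^\star\|_{\max}\le\mu r\lambda_1(L^\star)/p$. The theorem therefore allows $\kappa_L$ up to a constant multiple of $p/(\mu r)$. At bounded degree and rank, this is also the scale of the sufficient condition of Tong et al. (2021) for least-squares robust PCA.

For small $\delta$ and large $p$, Theorem 3 applies to family (8) with $q=\|L^\star\|_{\max}$ whenever $\kappa_L\le cp$. It gives $T=O(\eta^{-1}\log p)$. At $\kappa_L=Cp$, Theorem 2 already gives $T=\Omega(\eta^{-1}p)$. Hence a constant-factor change in $\kappa_L$ turns a logarithmic iteration count into a polynomial one.

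## 5 CONCLUSION AND DISCUSSION

Gram-matrix scaling equalizes the speeds of the latent directions. It does not speed up motion along which the sparse and low-rank components cancel, and outside the local neighborhood that motion can take time cubic in $\kappa_L$. In the nearly isotropic, incoherent setting of Section 4, the spectral initializer is guaranteed to avoid the problem up to $\kappa_L$ of order $p$, and no further. The conditioning experiment of Anonymous (2026) uses $p=200$ and $\kappa_L\le70$, so it does not test the range $\kappa_L\gg p$.

These are lower bounds for specified algorithms. They do not apply to convex programs, to methods that violate (7), or to initializers that add factors in stages as in Zhou and Chen (2025). We have not determined whether Theorem 3 holds for arbitrary $M/m$, or how often the delay occurs in random models.

## REPRODUCIBILITY STATEMENT

The results are theoretical, and the appendix contains their proofs. No simulations were run.

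## APPENDIX

**Guide.** Appendix A contains two supporting lemmas. Appendices B, C and D prove Theorems 1, 2 and 3. We write $\sigma=\sigma_\star$ and

$$g=\|G\|_{\rm op},\qquad Q^2=\|\mathcal P_\Omega G\|_F^2+4\|G\Pi\|_F^2 .$$

## A PROOFS OF SUPPORTING LEMMAS

These lemmas adapt Appendix C and Lemma 6 of Anonymous (2026) to points that need not be near the truth.

**Lemma 4 (Full steps).** *Let $\Omega$ have degree at most $k$. Suppose $S\in\mathcal M_\Omega$ is nonzero on $\Omega$, $\operatorname{rank}B=r$, $\Theta\succeq3mI/4$, $\eta\le m^2/288$, and*

$$\eta g\le\min\Big\{\frac{\lambda_r(L)}4,\ \frac13\min_\Omega|S_{ij}|,\ \frac m{4(k+6)}\Big\}.$$

*Then the first trial is accepted, $f(\Theta^+)\le f(\Theta)-\eta Q^2/2$, and*

$$S^+=S-\eta\mathcal P_\Omega G,\qquad L^+=L+2\eta(G\Pi+\Pi G)+4\eta^2GL^\dagger G. \tag{10}$$

*Proof.* The entries of $S-\eta G$ on $\Omega$ are strictly larger in magnitude than its other off-diagonal entries, so thresholding keeps $\Omega$. Also $B^+=(I+2\eta GL^\dagger)B$ and $\|2\eta GL^\dagger\|_{\rm op}\le1/2$. This proves (10) and preserves the rank.

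Put $V=\Theta^+-\Theta$. Then $\|V\|_{\rm op}\le(k+6)\eta g\le m/4$. The segment from $\Theta$ to $\Theta^+$ therefore lies above $mI/2$, where the Hessian of $f$ is at most $4/m^2$. Furthermore,

$$\|V\|_F\le\eta(\|\mathcal P_\Omega G\|_F+5\|G\Pi\|_F)\le3\eta Q,$$

$$\langle G,V\rangle\le-\eta Q^2+4\eta^2g\|G\Pi\|_F^2/\lambda_r(L)\le-\tfrac34\eta Q^2.$$

Taylor's theorem gives a decrease of at least $(3/4-18\eta/m^2)\eta Q^2\ge\eta Q^2/2$. Test (3) asks only for $\eta Q^2/4$. □

**Lemma 5 (Normal remainder).** *Let $L,L'\succeq0$ have rank $r$, with $\|L-L'\|_F\le\lambda_r(L')/4$. The compression of $L-L'$ to the kernel of either matrix has nuclear norm at most $2\|L-L'\|_F^2/\lambda_r(L')$.*

*Proof.* In a basis adapted to the range of one matrix, write the other as $\left(\begin{smallmatrix}X&Y^\top\\Y&N\end{smallmatrix}\right)$. Weyl's inequality gives $X\succeq\lambda_r(L')I/2$. The rank forces $N=YX^{-1}Y^\top$, and $\|Y\|_F\le\|L-L'\|_F$. Take the trace. □

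For $D=L-L'$, the map $D\mapsto D-2\eta(D\Pi+\Pi D)$ multiplies the blocks of $D$ by $1-4\eta$, $1-2\eta$ and $1$. Under the hypotheses of Lemma 5, and for $\eta\le1/4$, this gives

$$\|D-2\eta(D\Pi+\Pi D)\|_F\le(1-2\eta)\|D\|_F+4\eta\|D\|_F^2/\lambda_r(L'). \tag{11}$$

## B PROOF OF THEOREM 1

Constants in this section depend only on $(m,M,k)$. We may take $\varepsilon$ and $\sigma/\varepsilon$ as small as needed.

### B.1 Geometry of the valley

Along (5) the precision is constant, equal to $\Theta^\circ=\Theta^\star+\sigma uu^\top$. For a feasible pair put

$$s=(S-S^\star)_{ii},\quad A=S-S^{(s)},\quad D=L-L^{(s)},\quad e=\|A\|_F+\|D\|_F,$$

$$Z=\Theta-\Theta^\circ=A-D,\qquad F=f(\Theta)-f(\Theta^\circ).$$

The gradient $G^\circ$ at $\Theta^\circ$ differs from $E$ by at most $\sigma/m^2$ in Frobenius norm. The matrix $A$ has at most $2s_\star+p$ nonzero entries, and $\operatorname{rank}D\le2r$. Hence $\zeta\le\sigma$ gives $|\langle G^\circ,Z\rangle|\le C\sigma e$. Since $f$ is convex, and strongly convex near $\Theta^\circ$, every feasible pair satisfies

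$$F\ge c\min\{\|Z\|_F^2,\|Z\|_F\}-C\sigma e. \tag{12}$$

Let $\mathcal V$ be the set of pairs with $S\in\mathcal M_\Omega$, $s\in[\varepsilon/4,2\varepsilon]$ and $e\le c_0\varepsilon$, where $c_0$ is small. Write $y=(I-\Pi)e_i$.

**Lemma 6.** *On $\mathcal V$ we have $\lambda_r(L)\ge\varepsilon/16$ and*

$$e\le C\|Z\|_F,\quad \|y\|\le Ce/\varepsilon,\quad g+Q\le C(e+\sigma),\quad ce^2-C\sigma^2\le F\le C(e^2+\sigma^2).$$

*Proof.* Let $\Pi_1$ project onto the range of $L^\star-\sigma uu^\top$. Then $L^{(s)}\succeq(\varepsilon/4)(\Pi_1+e_ie_i^\top)$. The $r$ positive eigenvalues of $\Pi_1+e_ie_i^\top$ are at least $1-\sqrt\alpha\ge1/2$. Thus $\lambda_r(L^{(s)})\ge\varepsilon/8$, and Weyl's inequality bounds $\lambda_r(L)$.

The projector onto the kernel of $L^{(s)}$ is $N=I-e_ie_i^\top-\widetilde\Pi$, where $\widetilde\Pi$ projects onto the range of $(I-e_ie_i^\top)\Pi_1$. The leverage scores of $\widetilde\Pi$ are at most $\alpha/(1-\alpha)$. Since $i$ is isolated and $A_{ii}=0$, we have $Ae_i=0$. The argument for (4) now gives

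$$\|NAN\|_F^2\ge\|A\|_F^2-2\|\widetilde\Pi A\|_F^2\ge\|A\|_F^2/3.$$

By Lemma 5, $\|NDN\|_F\le Ce^2/\varepsilon$, so $\|A\|_F\le C\|Z\|_F+Ce^2/\varepsilon$. Together with $\|D\|_F\le\|A\|_F+\|Z\|_F$, this proves $e\le C\|Z\|_F$.

Next, $syy^\top\preceq(I-\Pi)L^{(s)}(I-\Pi)=-(I-\Pi)D(I-\Pi)$, and Lemma 5 bounds $y$. The bound on $g+Q$ follows from $\|G-E\|_F\le C(e+\sigma)$ and $\zeta\le\sigma$. The bounds on $F$ follow from (12) and Taylor's theorem. □

### B.2 Arbitrary factor updates

Let $\mathcal N=\mathcal V\cap\{F\le\sigma^2\}$. On this set, $e\le C\sigma$. Let $\varphi$ be the infimum of $F$ over $\mathcal N\cap\{s=\varepsilon\}$. It is finite, and $\varphi\le0$ because the point (5) is allowed. We claim that

$$F\ge\varphi-C\sigma^3/\varepsilon\quad\text{on }\mathcal N. \tag{13}$$

Take a point of $\mathcal N$ and set $\Lambda=L+(\varepsilon-s)e_ie_i^\top=L^{(\varepsilon)}+D$. This matrix acts on $\operatorname{range}(L)\oplus\operatorname{span}(y)$. Its off-diagonal block is $O(\varepsilon\|y\|)=O(\sigma)$, and its last diagonal entry is $O(\varepsilon\|y\|^2)$. By Weyl's inequality its leading block is at least $c\varepsilon I$. The Schur complement $\tau$ of that block therefore satisfies

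$$|\tau|\le C\varepsilon\|y\|^2\le C\sigma^2/\varepsilon.$$

Put $\hat y=y/\|y\|$, omitting the terms in $\tau$ if $y=0$, and define

$$S'=S+(\varepsilon-s)e_ie_i^\top,\qquad L'=\Lambda-\tau\hat y\hat y^\top.$$

Then $L'\succeq0$ has rank $r$, the new pair lies in $\mathcal V\cap\{s=\varepsilon\}$, and its precision is $\Theta+\tau\hat y\hat y^\top$. Its excess loss satisfies $F'\le F+g|\tau|+C\tau^2\le F+C\sigma^3/\varepsilon$. Also $F'\ge\varphi$, either by the definition of $\varphi$ or because $F'>\sigma^2$. This proves (13).

Define $\mathcal U$ by $|s-\varepsilon|<\varepsilon/8$, $e<c_0\varepsilon$ and $F<\varphi+\sigma^3/\varepsilon$. It is open, nonempty and contained in $\mathcal N$. On it, $d_0\le9\sqrt2\,\varepsilon/8+C\sigma\le2\varepsilon$.

Suppose an iterate lies in $\mathcal N$ and has $|s-\varepsilon|\le\varepsilon/2$. Write $\chi=\|S^+-S\|_F$ and $z=\|Z^+\|_F$. Then $\|A^+\|_F\le C\sigma+\chi$ and $e^+\le2\|A^+\|_F+z$. Inequalities (7) and (12) give

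$$\chi^2/4+c\min\{z^2,z\}\le C\sigma(\sigma+\chi+z).$$

As $\sigma$ is small, it follows that $\chi+z\le C\sigma$. All entries of $S^+$ on $\Omega$ remain nonzero, so the sparsity budget forces $S^+\in\mathcal M_\Omega$. The next iterate therefore lies in $\mathcal N$, however the factor was updated.

Let $T$ be the first time that $|s_T-\varepsilon|>\varepsilon/2$. If $T$ is finite, then Cauchy–Schwarz, (7) and (13) yield

$$(3\varepsilon/8)^2\le T\sum_{t<T}\|S_{t+1}-S_t\|_F^2\le4\eta T(F_0-F_T)\le C\eta T\sigma^3/\varepsilon.$$

This proves (a).

### B.3 A ball of starting points for ScaledGD

Lemma 4 applies throughout $\mathcal V$. Strong convexity and Lemma 6 give $\langle G,Z\rangle\ge ce^2-C\sigma e$. Separating off $(I-\Pi)D(I-\Pi)$ and using Lemma 5 gives

$$\langle G,Z\rangle\le Qe+C(e+\sigma)e^2/\varepsilon.$$

For small $c_0$ and $\sigma/\varepsilon$, these imply $e\le C(Q+\sigma)$, and hence $F\le C_1(Q^2+\sigma^2)$. Lemma 4 then yields $F^+-C_1\sigma^2\le(1-c\eta)(F-C_1\sigma^2)$. Consequently, while the iterates are in $\mathcal V$,

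$$e_t+g_t+Q_t\le C\big((1-c_1\eta)^te_0+\sigma\big). \tag{14}$$

One step moves $(S,L)$ by at most $C\eta Q$. If $e_0/\varepsilon$ is small enough, (14) thus keeps the iterates in $\mathcal V$ up to and including the first time $T$ with $|s_T-\varepsilon|>\varepsilon/2$.

Consider $\mathcal I=L_{ii}+4S_{ii}$, which equals $5s+D_{ii}$ up to an additive constant. By (10),

$$\mathcal I^+-\mathcal I=-4\eta\,e_i^\top Gy+4\eta^2e_i^\top GL^\dagger Ge_i.$$

Writing $e_i=\Pi e_i+y$, we obtain

$$|\mathcal I^+-\mathcal I|\le C\eta\big(Qe/\varepsilon+ge^2/\varepsilon^2+Q^2/\varepsilon\big).$$

The times with $(1-c_1\eta)^te_0>\sigma$ contribute at most $Ce_0^2/\varepsilon$ in total. Over the remaining times, $e+g\le C\sigma$, and Lemmas 4 and 6 give $\sum\eta Q_t^2\le C\sigma^2$. By Cauchy–Schwarz,

$$|s_T-s_0|\le C\Big(e_0+\sigma+\frac{\sigma^2\sqrt{\eta T}}\varepsilon+\frac{\eta T\sigma^3}{\varepsilon^2}\Big).$$

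The hypothesis gives $|s_0-\varepsilon|\le c\varepsilon$ and $e_0\le3c\varepsilon$. If $\eta T\le c(\varepsilon/\sigma)^3$ with $c$ small, the right side is less than $\varepsilon/4$. This contradicts the definition of $T$ and proves (b). □

## C PROOF OF THEOREM 2

Put $\xi=\delta+\rho+\sigma/a+\eta$. We choose a small absolute constant $\nu$, then a small $\tau$, then a large $K$, and finally require $\xi$ to be small in terms of $K$. The last requirement follows from the hypotheses because $\sigma/a=(p-2+2K^2)/\kappa_L$. The notation $O(\cdot)$ hides absolute constants, and $O_K(\cdot)$ allows dependence on $K$. Unmarked matrix norms and remainders are in operator norm.

### C.1 Symmetry and the initial pair

Let $z=(e_1-e_4)/\sqrt2$, $\bar x=(e_2+e_3)/\sqrt2$ and $\bar z=(e_1+e_4)/\sqrt2$. Let $\bar w$ be the entrywise absolute value of $w$.

The model is invariant under permutations within each half of the isolated vertices. It is also invariant under the involution that reverses the path and swaps the two halves. Every invariant symmetric matrix preserves

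$$V_e=\operatorname{span}(\bar x,\bar z,\bar w),\qquad V_o=\operatorname{span}(x,z,w),\qquad (V_e\oplus V_o)^\perp.$$

Note that $v\in V_e$ and $u\in V_o$. The invariant elements of $\mathcal M_\Omega$ are

$$A=A_1xx^\top+A_2(xz^\top+zx^\top+\bar x\bar z^\top+\bar z\bar x^\top)+A_3\bar x\bar x^\top+A_4(zz^\top+\bar z\bar z^\top)+A_5I_{\rm iso},$$

where $I_{\rm iso}$ is the identity on the isolated vertices.

Since $\|L^\star\|_{\max}=O_K(\delta/p)$, thresholding recovers the signed support. Hence $S_0=S^\star-\mathcal P_\Omega L^\star$ and

$$S_0-P=vv^\top-\mathcal P_\Omega(vv^\top)+O(\sigma).$$

On the three subspaces, $\mathcal P_\Omega(vv^\top)/a$ equals, respectively,

$$\begin{pmatrix}2&K\\K&K^2\end{pmatrix}\oplus1,\qquad \begin{pmatrix}0&K\\K&K^2\end{pmatrix}\oplus1,\qquad I.$$

It has exactly one negative eigenvalue $-\lambda$, where $\lambda^2+K^2\lambda=K^2$. Thus $\lambda=1-O(K^{-2})$, and the eigenvector is $x-(\lambda/K)z$. Let $b_*$ be this eigenvector scaled so that $\|b_*\|^2=\lambda$.

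The two leading eigenvalues of $S_0-P$ are therefore $\delta+O(K^2a)$ and $\lambda a+O(\sigma)$. All others are at most $O(\sigma)$. Up to signs, $B_0=[\tilde v_0,b_0]$ with $\tilde v_0\in V_e$, $b_0\in V_o$, and

$$\|\tilde v_0\tilde v_0^\top-vv^\top\|_F=O(K^2a),\qquad b_0/\sqrt a=b_*+O_K(\xi).$$

The pair is admissible because $\Theta_0=\Theta^\star+O_K(a)$.

### C.2 The update equations

Write $B=[\tilde v,b]$, $A=S-S^\star$ and $D=\tilde v\tilde v^\top-vv^\top$. We work in the region

$$\|A\|+\|D\|_F\le C_Ka,\qquad a/8\le\|b\|^2\le4a, \tag{15}$$

with $C_K$ sufficiently large. For small $\xi$, Lemma 4 applies there. By induction, $S$ and $G$ are invariant, and the two columns stay in $V_e$ and $V_o$. They are orthogonal, so

$$A^+=A-\eta\mathcal P_\Omega G,\qquad \tilde v^+=\tilde v+\frac{2\eta G\tilde v}{\|\tilde v\|^2},\qquad b^+=b+\frac{2\eta Gb}{\|b\|^2}. \tag{16}$$

Let $\Theta^\circ=S^\star-vv^\top$ and $Z=\Theta-\Theta^\circ=A-bb^\top-D$. Both $\Theta$ and $\Theta^\circ$ are $I+O(\delta)$, so the resolvent identity gives

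$$G=W+Z+O(\delta\|Z\|),\qquad W=(\Theta^\star)^{-1}-(\Theta^\circ)^{-1}. \tag{17}$$

By Sherman–Morrison, $W=\sigma(1+O(\delta))u'u'^\top$, where

$$u'=(\Theta^\circ)^{-1}u=\rho(x+O(\delta))+\sqrt{1-\rho^2}\,w$$

and the remainder lies in $\operatorname{span}(x,z)$. Thus $W$ vanishes on $V_e$, and

$$W=\sigma(ww^\top+O(\xi)),\qquad Wx=\sigma\rho(w+O(\xi)),\qquad \|\mathcal P_\Omega W\|=O(\sigma\rho^2). \tag{18}$$

In (15) we have $\|D\|_F/\delta=O_K(1/p)$. The unit vectors along $v$ and $\tilde v$ therefore have entries $O_K(\rho)$. Splitting $D$ into blocks along $v$ and applying Lemma 5 gives $\|D\|_{\max}=O_K(\rho)\|D\|_F$. Since $\|\mathcal P_\Omega X\|\le3\|X\|_{\max}$, we obtain

$$A^+=A-\eta\mathcal P_\Omega(A-bb^\top)+\eta\,O_K(\xi)(\|Z\|+\|D\|_F+\sigma\rho). \tag{19}$$

On $V_e$ we have $A=Z+D$ and $G=A-D+O(\delta\|Z\|)$. The part of $\tilde v/\|\tilde v\|$ on the path has norm $O_K(\rho)$, so

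$$\|A\tilde v\|/\|\tilde v\|\le|A_5|+O_K(\rho)(\|Z\|+\|D\|_F).$$

Expanding $\tilde v^+\tilde v^{+\top}$ and applying (11) with rank one gives

$$\|D^+\|_F\le(1-2\eta)\|D\|_F+4\eta|A_5|+\eta\,O_K(\xi)(\|Z\|+\|D\|_F). \tag{20}$$

### C.3 Entering the valley

The initial residual has size $K^2a$, much larger than $\|b_0\|^2$. We show that $b$ nevertheless hardly moves while this residual decays.

By (16)–(19), the pair $(A/a,b/\sqrt a)$ follows Euler's scheme with step $\eta$, with error $\eta O_K(\xi)$ per step, for the system

$$\dot X=-\mathcal P_\Omega(X-\beta\beta^\top),\qquad \dot\beta=2(X-\beta\beta^\top)\beta/\|\beta\|^2. \tag{21}$$

Consider the solution with $X(0)=-\mathcal P_\Omega(vv^\top)/a$ and $\beta(0)=b_*$. On the isolated vertices, $\beta=0$ and $X=-e^{-t}I$. The rest is a system on the four path vertices that does not depend on $p$, and we now restrict to it.

By C.1, the matrix $R=X(0)-b_*b_*^\top$ satisfies $R\preceq0$, $Rb_*=0$ and $\|R\|=O(K^2)$. Let $H=b_*b_*^\top-\mathcal P_\Omega(b_*b_*^\top)$. Since $xx^\top\in\mathcal M_\Omega$, we have $\|H\|_F=O(1/K)$. Put

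$$Y=X-e^{-t}R,\qquad \Phi=\tfrac12\|Y-\beta\beta^\top\|_F^2-e^{-t}\beta^\top R\beta.$$

Both terms of $\Phi$ are nonnegative, and $\Phi(0)=0$. Direct differentiation gives

$$\dot Y=-\mathcal P_\Omega(Y-\beta\beta^\top)-e^{-t}H,\qquad \nabla_\beta\Phi=-\|\beta\|^2\dot\beta.$$

The explicit time derivative of $\Phi$ is $e^{-t}\beta^\top R\beta\le0$. Hence

$$\dot\Phi\le e^{-t}\|H\|_F\sqrt{2\Phi}-\|\beta\|^2\|\dot\beta\|^2.$$

It follows that $\sqrt{2\Phi}\le\|H\|_F$ and $\int_0^t\|\beta\|^2\|\dot\beta\|^2\le\|H\|_F^2$. By Cauchy–Schwarz,

$$\|\beta\beta^\top-b_*b_*^\top\|_F\le2\sqrt t\,\|H\|_F.$$

For large $K$, the solution thus exists on $[0,3\log K+1]$ and satisfies $\beta\beta^\top=xx^\top+O(\sqrt{\log K}/K)$ there. Once $t\ge3\log K$, we also have $X-\beta\beta^\top=(Y-\beta\beta^\top)+e^{-t}R=O(1/K)$.

In the eight coordinates of $(A,b)$, the vector field (21) is bounded and Lipschitz on the rescaled region (15), uniformly in $p$. Let $t_0=\lceil3\log K/\eta\rceil$. By the discrete Grönwall inequality, the rescaled iterates stay within $O_K(\xi)$ of the solution up to time $t_0$. Substituting into (20) gives

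$$\|D_t\|_F/a\le O(K^2)e^{-2\eta t}+O(e^{-\eta t})+O_K(\xi).$$

These bounds keep the iterates in (15), by induction. With $K$ large and then $\xi$ small, we conclude that $\|b_t\|^2\ge0.9a$ for $t\le t_0$, and

$$\|A_{t_0}-axx^\top\|+\|b_{t_0}b_{t_0}^\top-axx^\top\|+\|D_{t_0}\|_F\le\tau a/2. \tag{22}$$

### C.4 Relaxation to the valley floor

Write $b=\sqrt\ell\,x+y$ with $y\perp x$, and put $h=\sqrt\ell\,y=h_1z+h_2w$. Then

$$bb^\top=\ell xx^\top+xh^\top+hx^\top+hh^\top/\ell.$$

Define

$$N=\max\Big\{|A_1-\ell|,\ |A_2|,\ \tfrac34|h_1|,\ |h_2-\sigma\rho|,\ |A_3|,\ |A_4|,\ |A_5|,\ \tfrac14\|D\|_F\Big\}$$

and $\bar N=N+\sigma\rho$. By (22), at time $t_0$ we have $N\le\tau a$ and $|\ell-a|\le\tau a$.

Suppose $a/4\le\ell\le2a$ and $N\le\tau a$. Then (15) holds and $\|Z\|+\|h\|=O(\bar N)$. Equations (17) and (18) give $g=O((\tau+\xi)a)$ and

$$\frac{\sqrt\ell\,Gb}{\|b\|^2}=\frac{Gx+Gh/\ell}{1+\|h\|^2/\ell^2}=(A_1-\ell)x+(A_2-h_1)z+(\sigma\rho-h_2)w+O((\tau+\xi)\bar N).$$

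The five coordinates of $\mathcal P_\Omega(bb^\top)$ are $(\ell,h_1/2,0,0,0)+O(\bar N^2/a)$. Substitute these expressions into (16), (19) and (20). Up to errors $\eta(O(\tau)+O_K(\xi))\bar N$, we obtain

$$\begin{aligned}
(A_1-\ell)^+&=(1-5\eta)(A_1-\ell), & h_2^+-\sigma\rho&=(1-2\eta)(h_2-\sigma\rho),\\
A_2^+&=(1-\eta)A_2+\eta h_1/2, & h_1^+&=(1-2\eta)h_1+2\eta A_2,\\
A_j^+&=(1-\eta)A_j\quad(j=3,4,5), & \|D^+\|_F&\le(1-2\eta)\|D\|_F+4\eta|A_5|.
\end{aligned}$$

These relations contract $N$ by the factor $1-\eta/3$. Choose $\tau$ and $\xi$ so that the errors are at most $\eta\nu\bar N$, with $\nu\le1/12$. Then

$$N^+\le(1-\eta/4)N+\eta\nu\sigma\rho. \tag{23}$$

In particular, $N\le\tau a$ persists as long as $\ell\in[a/4,2a]$.

Let $t_1=t_0+\lceil4\eta^{-1}\log(a/(\nu\sigma\rho))\rceil$. Since $|\ell^+-\ell|=O(\eta\bar N)$, inequality (23) bounds the total change of $\ell$ on $[t_0,t_1]$ by

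$$O\big(\tau a+\sigma\rho\log(a/(\nu\sigma\rho))\big)\le a/20.$$

So $\ell\in[0.9a,1.1a]$ on this interval. From $t_1$ on, $N\le5\nu\sigma\rho$ until $\ell$ leaves $[a/4,2a]$.

### C.5 The cubic drift

Let $J=2xx^\top-I$ and consider

$$\mathcal I=b^\top Jb+4x^\top Ax=\ell-\|y\|^2+4A_1.$$

Since $xx^\top\in\mathcal M_\Omega$, we have $A_1^+=A_1-\eta\,x^\top Gx$. Also $b^\top JGb=\ell\,x^\top Gx-y^\top Gy$. Therefore (16) gives the exact identity

$$\mathcal I^+-\mathcal I=-4\eta\,\frac{\|y\|^2x^\top Gx+y^\top Gy}{\|b\|^2}+4\eta^2\,\frac{(Gb)^\top JGb}{\|b\|^4}. \tag{24}$$

For $t\ge t_1$ we have $h=\sigma\rho(w+O(\nu))$ and $G=\sigma(ww^\top+O(\xi))$. The first term of (24) is thus

$$-4\eta\,\frac{\sigma^3\rho^2}{\ell^2}\,(1+O(\nu+\xi)).$$

The second term has magnitude at most $4\eta^2Q^2/a$. Because $\Theta^\star$ minimizes $f$, Lemma 4 bounds its sum over these times by

$$\frac{8\eta}a\big(f(\Theta_{t_1})-f(\Theta^\star)\big)=O\Big(\frac{(\sqrt p\,\|Z_{t_1}\|+\sigma)^2}{a}\Big)=O(\sigma^2/a).$$

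Finally, $\mathcal I=5\ell+O(\sigma)$. Summing (24) shows that, until $\ell$ leaves $[a/4,2a]$,

$$\ell_t=\ell_{t_1}-\frac45\,\eta\sigma^3\rho^2\sum_{j=t_1}^{t-1}\frac{1+\theta_j}{\ell_j^2}+O(\sigma),\qquad|\theta_j|\le\frac1{10}. \tag{25}$$

In particular, $\ell$ cannot leave through $2a$. Each term of the sum lowers $\ell$ by $\Theta(\eta\sigma^3\rho^2/a^2)$.

For $t\le t_1$, restriction to $V_o$ gives $\|L_t-L^\star\|_F\ge\|b_t\|^2-\sigma\ge0.8a$. For $t\ge t_1$, we have $\|L_t-L^\star\|_F=\ell_t+O(\sigma)$. The target $\delta/(2p)$ lies in $[0.5a,0.6a]$. By (25), it is reached before $\ell$ falls below $a/4$, and

$$T-t_1=\Theta\Big(\frac{a^3}{\eta\sigma^3\rho^2}\Big)=\Theta\Big(\frac{\kappa_L^3}{\eta p^2}\Big).$$

The time $t_1=O_K(\eta^{-1}\log(a/(\sigma\rho)))$ is of no larger order, which proves (9). Lemma 4 applied at every step, and $\lambda_2(L_t)=\|b_t\|^2\ge a/4\ge\delta/(8p)$ throughout. □

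## D PROOF OF THEOREM 3

Constants here depend only on $(r,k)$. Write $A=S-S^\star$ and $D=L-L^\star$. Since $\sigma\|\Pi^\star e_j\|^2\le L^\star_{jj}\le q\le c\sigma$, we have $\alpha\le c$.

**Initialization.** We have $\|P-S^\star\|_{\max}\le q$ and $\beta_{\min}>2q$. Thresholding therefore recovers the signed support, and $\|A_0\|_{\rm op}\le(k+1)q$. Hence $\|S_0-P-L^\star\|_{\rm op}\le(k+1)\Delta$. By Weyl's inequality, $B_0$ has rank $r$ and $\|D_0\|_F\le2\sqrt{2r}(k+1)\Delta$. For small $c$ the pair is admissible.

**One step.** Suppose that $S\in\mathcal M_\Omega$ and $\|A\|_{\rm op}+\|D\|_F\le C_2\Delta$, where $C_2$ is chosen below. Let $o(1)$ denote quantities that tend to zero with $c$ when $r,k,C_2$ are fixed. The resolvent identity gives

$$G=A-D+R+E,\qquad \|R\|\le o(1)\|A-D\|,$$

in both the operator and the Frobenius norm. Thus $g=o(1)\min\{1,\sigma,\beta_{\min}\}$, and Lemma 4 applies.

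Decompose $D=\Pi^\star D+(I-\Pi^\star)D\Pi^\star+(I-\Pi^\star)D(I-\Pi^\star)$. Then (4) and Lemma 5 give $\|\mathcal P_\Omega D\|_F=o(1)\|D\|_F$. Also $\|\mathcal P_\Omega X\|_{\rm op}\le(k+1)\|X\|_{\rm op}$ for symmetric $X$. Since $A^+=(1-\eta)A+\eta\mathcal P_\Omega(D-R-E)$, in either norm we have

$$\|A^+\|\le(1-\eta)\|A\|+o(1)\eta(\|A\|+\|D\|_F)+\eta\|\mathcal P_\Omega E\|.$$

The quadratic term in (10) has Frobenius norm at most $8\eta^2\sqrt r\,g^2/\sigma=o(1)\eta g$. Together with (11), this gives

$$\|D^+\|_F\le(1-\eta)\|D\|_F+5\sqrt r\,\eta(\|A\|_{\rm op}+\|E\|_{\rm op}).$$

For either norm on $A$, the quantity $N=\|A\|+\|D\|_F/(20\sqrt r)$ therefore satisfies

$$N^+\le(1-\eta/2)N+\eta(\|\mathcal P_\Omega E\|+\|E\|_{\rm op}). \tag{26}$$

**Induction.** In operator norm, (26) gives $N_t\le N_0+2(k+2)\|E\|_{\rm op}\le C\Delta$, with $C$ independent of $C_2$. Taking $C_2$ large and then $c$ small closes the induction. Signs are preserved because $\|A_t\|_{\rm op}<\beta_{\min}$. In Frobenius norm, $\|\mathcal P_\Omega E\|_F+\|E\|_{\rm op}\le\zeta$, and $N_t$ is comparable to $d_t$. Iterating (26) proves the theorem. □
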